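# A Sharp Overlapping Decomposition of the Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feelders showed that the isotonic regression can be computed separately on the connected components of the violation graph. We extend his theorem to arbitrary sets of points, so that it also applies when this graph is connected. Suppose that no violation exceeds $\delta$, and compute the least squares fit only on the $r$-neighbourhood of a set $C$ in the violation graph, with $r$ even. For $0<\varepsilon<\delta$, the points of $C$ where this fit is off by $\varepsilon$ or more weigh at most $\left(\frac{\delta-\varepsilon}{\delta+\varepsilon}\right)^r$ times the weight of the neighbourhood. The bound holds for all finite partial orders and positive weights, and it is attained. We also determine which points are needed to obtain a fitted value exactly for all weights. For each order we find the least radius that is exact for all data and weights.

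## 1 Introduction

The isotonic regression is the monotone function closest to given data in weighted least squares [9]. Feelders [3] proved that it can be assembled from separate fits on the components of the violation graph, which joins two points when their data contradict the order. His theorem gives no information when this graph is connected, even if it is a single long path.

We allow the subproblems to overlap, and determine how much overlap is needed.

- Theorem 1 bounds the error made by fitting only an $r$-neighbourhood of an arbitrary set. For least squares the bound is attained for every even $r\ge2$ and every $0<\varepsilon<\delta$, where $\delta$ bounds the violations. Feelders's theorem follows on letting $r\to\infty$.
- As a consequence, every least squares instance splits into subproblems of at most $4r$ breadth-first layers, each point occurring at most twice, with root mean square error at most $\delta/r$.
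- Theorems 2 and 3 give necessary and sufficient conditions for the error to vanish for all weights. Radius 3 is exact for interval orders, radius 4 for series-parallel orders, and radius $2\omega+1$ for orders of width $\omega$.

The three theorems cover all $L_p$ losses with $1<p<\infty$, with an extra factor in the error bound when $p\ne2$. Theorem 4 extends the error bound to Lipschitz and other difference constraints. These are structural results, and we claim no better worst-case sequential running time.

Other exact decompositions split the data at a threshold by solving a cut problem [5, 7, 13], and Stout [14] solves the resulting binary problems on the graph of violating pairs. We regard the sufficiency half of Theorem 2 as implicit in that approach.

Overlapping decompositions based on decay of sensitivity are known for network flows and graph-structured programs [8, 11, 12]. They need regularity assumptions, and their rates depend on spectral or conditioning constants. For isotonic regression the choice of graph matters. On a chain with unit weights and data $1,\dots,1,0,\dots,0$ in equal numbers, the first fitted value is $1/2$, while every window inside the first half gives $1$.

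The closest quantitative result we know is due to Christiansen, van der Hoog and Rotenberg [2]. It concerns the local density of a graph, which is a special isotonic regression. They show that radius $O(\eta^{-2}\log^2 n)$ gives a $(1+\eta)$-approximation, and ask whether this is tight. Theorem 1 gives $O(\eta^{-1}\log n)$. Boundary effects in related bipartite models were studied earlier by Hajek [4] and Kakade et al. [6].

Our proof uses two known ideas: comparing two optimal flows along paths, as in [2], and forcing the set of reachable points to grow geometrically, as in [1, 10]. The new ingredient is a two-step growth inequality for real data that has the best possible constant.

## 2 The isotonic regression

Let $(X,\preceq)$ be a finite partial order with data $g:X\to\mathbb R$ and positive weights $w$. We write $w(A)=\sum_{x\in A}w(x)$ and $s_+=\max(s,0)$. A function $f$ is *isotonic* if $f(u)\le f(v)$ whenever $u\preceq v$.

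Fix $1<p<\infty$, and put $q=p-1$ and $\psi(s)=\operatorname{sign}(s)|s|^q$. For $S\subseteq X$, let $g_S^*$ be the isotonic function on the induced order on $S$ that minimizes
$$\sum_{x\in S}w(x)\,|f(x)-g(x)|^p .$$
It is unique by strict convexity. We put $g^*=g_X^*$. Least squares is the case $p=2$, $q=1$.

A pair $(u,v)$ is *violating* if $u\prec v$ and $g(u)>g(v)$. These pairs, taken without direction, are the edges of the *violation graph* VG. Throughout, $\delta>0$ is a number with
$$g(u)-g(v)\le\delta\quad\text{for every violating pair }(u,v).$$
Let $B_r(C)$ be the set of points within distance $r$ of $C$ in VG.

Only some of these points matter. A walk $y_0,\dots,y_m$ in VG *alternates about* a level $t$ if the numbers $g(y_i)-t$ are nonzero and alternate in sign. It is *alternating* if it alternates about some level. Let $I_r(C)$ be the set of endpoints of alternating walks that start in $C$ and have at most $r$ edges, and let $I(C)=\bigcup_r I_r(C)$. Thus
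$$C\subseteq I_r(C)\subseteq B_r(C).$$
We omit the braces when $C=\{x\}$.

Reversing the order and negating $g$ negates every $g^*_S$, and preserves VG, $\delta$ and the alternating walks. We refer to this symmetry as *duality*.

## 3 Decomposition

### 3.1 The error bound

We begin with the standard optimality conditions, rearranged so that only violating pairs carry multipliers.

**Lemma 1.** *An isotonic function $f$ on $S$ equals $g_S^*$ if and only if there are numbers $\lambda(u,v)\ge0$, nonzero only for violating pairs in $S$ with $f(u)=f(v)$, such that for all $y\in S$*
$$\sum_v\lambda(y,v)=w(y)\,(g(y)-f(y))_+^q,\qquad \sum_u\lambda(u,y)=w(y)\,(f(y)-g(y))_+^q. \tag{1}$$

*Proof.* The objective is convex and differentiable, and the constraints are linear. By the Karush–Kuhn–Tucker conditions, $f$ is optimal exactly when there is a nonnegative flow on the pairs $u\prec v$ with $f(u)=f(v)$ whose net outflow at each $y$ is $w(y)\psi(g(y)-f(y))$. The numbers in the lemma form such a flow.

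Conversely, decompose such a flow into paths from points with $g>f$ to points with $g<f$. If a path runs from $u$ to $v$, then $u\prec v$ and $g(u)>f(u)=f(v)>g(v)$. Take $\lambda(u,v)$ to be the total flow on the paths from $u$ to $v$. □

In particular, if $g_S^*(y)\neq g(y)$, then $y$ belongs to a violating pair $(u,v)$ with $g(u)>g^*_S(y)>g(v)$. Hence
$$|g_S^*-g|\le\delta\quad\text{and}\quad \min g\le g_S^*\le\max g\qquad\text{on }S. \tag{2}$$

For the next two lemmas fix $S$, and let $f=g^*$ and $h=g_S^*$, with multipliers $\lambda$ and $\lambda'$ respectively. Put $D=\{y\in S:f(y)>h(y)\}$. For $y\in D$, let $d(y)$ be the distance from $g(y)$ to the interval $[h(y),f(y)]$. Define
$$F(y,z)=\lambda(z,y)+\lambda'(y,z)\qquad(y\in D,\ z\in X).$$
We call $y\to z$ an *arc* if $F(y,z)>0$, and regard $F$ as a flow on the arcs.

**Lemma 2.**

(a) *If $y\to z$ and $z\in S$, then $f(z)-h(z)\ge f(y)-h(y)$ and $d(z)>0$.*

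(b) *If moreover $d(y)>0$, then $d(y)+(f(y)-h(y))+d(z)\le\delta$.*

(c) *Every walk $y_0\to y_1\to\dots\to y_m$ is an alternating walk of VG.*

(d) *The flow entering a point $y\in D$ is at most $w(y)d(y)^q$. The flow leaving it equals*
$$w(y)\left[(f(y)-g(y))_+^q+(g(y)-h(y))_+^q\right].$$

*Proof.* By Lemma 1, an arc $y\to z$ has one of two types.

1. $\lambda(z,y)>0$. Then $z\prec y$ and $g(z)>f(z)=f(y)>g(y)$. If $z\in S$, then also $h(z)\le h(y)$.
2. $\lambda'(y,z)>0$. Then $z\in S$, $y\prec z$ and $g(y)>h(y)=h(z)>g(z)$. Also $f(z)\ge f(y)$.

If $z\in S$, then in both cases $[h(z),f(z)]$ contains $[h(y),f(y)]$ and does not contain $g(z)$. This proves (a).

Suppose that $d(y)>0$. For type 1 we have $d(y)=h(y)-g(y)$ and $d(z)=g(z)-f(y)$, so the sum in (b) is $g(z)-g(y)$. For type 2 we have $d(y)=g(y)-f(y)$ and $d(z)=h(y)-g(z)$, so the sum is $g(y)-g(z)$. In each case it is at most $\delta$.

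For (c), note that the head of a type 1 arc has $g>f$, while the tail has $g<f$. So two consecutive arcs cannot both have type 1. The same argument with $h$ applies to type 2, and therefore the types alternate. The intervals are nested along the walk, so the heads of type 1 arcs have $g>f(y_0)$ and the heads of type 2 arcs have $g<h(y_0)$. If the first arc has type 1, the walk alternates about any $t$ with $\max(g(y_0),h(y_0))<t<f(y_0)$. Otherwise it alternates about any $t$ with $h(y_0)<t<\min(g(y_0),f(y_0))$.

The formula for the outflow in (d) is (1), applied to $f$ and to $h$. By (1) again, the inflow is at most $w(y)[(g(y)-f(y))_+^q+(h(y)-g(y))_+^q]$, which equals $w(y)d(y)^q$. □

Every point of $D$ thus emits more flow than it can absorb, and the set of reachable points has to keep growing. To measure this growth, fix $0<\varepsilon<\delta$ and put
$$\rho=\frac{\delta+\varepsilon}{\delta-\varepsilon}.$$
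Give each $y\in D$ the mass
$$\mu(y)=\begin{cases}w(y)\left[(d(y)+\varepsilon)^q-d(y)^q\right]&\text{if }d(y)>0,\\ w(y)\min(1,2^{1-q})\,\varepsilon^q&\text{if }d(y)=0.\end{cases}$$
For least squares this is simply $\mu=\varepsilon w$.

**Lemma 3.** *Let $r$ be even. Suppose that $I_r(A)\subseteq S$ and that $f-h\ge\varepsilon$ on $A$. Then there is a set $R\subseteq I_r(A)$ on which $f-h\ge\varepsilon$ and for which $\mu(R)\ge\rho^{qr}\mu(A)$.*

*Proof.* We may assume $A\neq\varnothing$. Let $R_i$ consist of the points reachable from $A$ by at most $i$ arcs. By Lemma 2(c), $R_r\subseteq I_r(A)\subseteq S$. By Lemma 2(a), $f-h\ge\varepsilon$ on $R_r$. We take $R=R_r$, and it suffices to prove
$$\mu(R_{i+2})\ge\rho^{2q}\mu(R_i)\qquad(0\le i\le r-2). \tag{3}$$

For $y\in R_r$ put $a(y)=w(y)d(y)^q$ and $b(y)=a(y)+\mu(y)$. By Lemma 2(d), at least $b(y)$ leaves $y$. Indeed, if $d(y)>0$, the outflow is
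$$w(y)(d(y)+f(y)-h(y))^q\ge w(y)(d(y)+\varepsilon)^q.$$
If $d(y)=0$, it is $w(y)(\alpha^q+\beta^q)$ for some $\alpha,\beta\ge0$ with $\alpha+\beta\ge\varepsilon$, and this is at least $\mu(y)$. Scale down the flow out of each $y\in R_r$ so that exactly $b(y)$ leaves. At most $a(y)$ still enters.

Fix $i$ and write $M_j=\mu(R_{i+j})$ for $j=0,1,2$. Let $\Phi$ be the total flow on the arcs that leave the set $R_{i+1}$. Then
$$\Phi\ge\sum_{y\in R_{i+1}}(b(y)-a(y))=M_1>0.$$
Choose one of these arcs $y\to z$ at random, with probability proportional to its flow. Necessarily $y\in R_{i+1}\setminus R_i$ and $z\in R_{i+2}\setminus R_{i+1}$.

Every point in these two layers is the head of an arc, and so has $d>0$. On them define $\theta=a/b=(d/(d+\varepsilon))^q\in(0,1)$, so that $\mu=(1-\theta)b=(1/\theta-1)a$. Summing over the two layers gives
$$M_1-M_0\ge\Phi\;\mathbb E[1-\theta(y)],\qquad M_2-M_1\ge\Phi\;\mathbb E[1/\theta(z)-1].$$
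Since $\Phi\ge M_1$, it follows that
$$M_0\le M_1\,\mathbb E[\theta(y)],\qquad M_2\ge M_1\,\mathbb E[1/\theta(z)]. \tag{4}$$

By Lemma 2(b), $d(y)+d(z)\le\delta-\varepsilon$. The function $s\mapsto\ln(1+\varepsilon/s)$ is convex and decreasing, so
$$\Bigl(1+\frac{\varepsilon}{d(y)}\Bigr)\Bigl(1+\frac{\varepsilon}{d(z)}\Bigr)\ge\Bigl(1+\frac{2\varepsilon}{\delta-\varepsilon}\Bigr)^2=\rho^2 .$$
Thus $1/\theta(z)\ge\rho^{2q}\theta(y)$ for every arc that can be chosen. Together with (4), this proves (3). □

We can now prove the decomposition theorem.

**Theorem 1.** *Let $C\subseteq X$, let $r\ge2$ be even, and let $S$ be any subset of $X$ containing $I_r(C)$, for instance $B_r(C)$. For $0<\varepsilon<\delta$, the least squares fits satisfy*
$$w\bigl(\{x\in C:|g^*(x)-g_S^*(x)|\ge\varepsilon\}\bigr)\le\Bigl(\frac{\delta-\varepsilon}{\delta+\varepsilon}\Bigr)^{r}w(I_r(C)). \tag{5}$$
*For general $1<p<\infty$ the inequality holds with right-hand side $K\rho^{-qr}w(I_r(C))$, where $K=\max(q,1/q)\,(2\delta/\varepsilon)^{|q-1|}$.*

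*Proof.* Consider a point $y\in S$ with $f(y)-h(y)\ge\varepsilon$. If $d(y)>0$, then (2) gives
$$d(y)+\varepsilon\le\max(|g(y)-f(y)|,\,|g(y)-h(y)|)\le\delta.$$
We apply the mean value theorem to $s^q$, together with its superadditivity for $q\ge1$ and its subadditivity for $q\le1$. This shows that $\mu(y)/w(y)$ lies in
$$[\,2^{1-q}\varepsilon^q,\ q\varepsilon\delta^{q-1}\,]\ \text{ if }q\ge1,\qquad [\,q\varepsilon\delta^{q-1},\ \varepsilon^q\,]\ \text{ if }q\le1 .$$
The same holds when $d(y)=0$, by the definition of $\mu$. In each case the ratio of the endpoints is at most $K$, and $K=1$ for least squares.

Let $A^+=\{x\in C:f(x)-h(x)\ge\varepsilon\}$. Lemma 3 gives a set $R^+\subseteq I_r(C)$ on which $f>h$, with $w(A^+)\le K\rho^{-qr}w(R^+)$. By duality, the same inequality holds for $A^-=\{x\in C:h(x)-f(x)\ge\varepsilon\}$ and a set $R^-\subseteq I_r(C)$ on which $f<h$. The sets $R^+$ and $R^-$ are disjoint, so adding the two inequalities proves the theorem. □

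If $C$ is a component of VG, then $I_r(C)=C$ for every $r$. Taking $S=C$ and letting $r\to\infty$ gives $g^*=g_C^*$ on $C$. For $p=2$ this is Theorem 1 of [3].

**Corollary 1.** *Let $p=2$, let $r\ge2$ be even, and let $I_r(x)\subseteq S$. Then*
$$|g^*(x)-g^*_S(x)|\le\delta\tanh\Bigl(\frac1{2r}\ln\frac{w(I_r(x))}{w(x)}\Bigr).$$
*For $n$ points with equal weights, the error is at most $\delta\ln n/(2r)$.*

*Proof.* Suppose that $0<\varepsilon<\delta$ and that the error is at least $\varepsilon$. Then (5) with $C=\{x\}$ gives $r\ln\rho\le\ln(w(I_r(x))/w(x))$. Since $\ln\rho=2\operatorname{artanh}(\varepsilon/\delta)$, no such $\varepsilon$ exceeds the stated bound. That bound is less than $\delta$, so the error does not exceed it either. □

### 3.2 Exact decomposition

**Theorem 2.** *Fix the order, the data $g$, an exponent $1<p<\infty$, and $x\in S\subseteq X$. Then $g^*_S(x)=g^*(x)$ for all positive weights if and only if $I(x)\subseteq S$.*

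*Proof.* If $I(x)\subseteq S$, apply Theorem 1 with $C=\{x\}$ and let $r\to\infty$.

Otherwise, take a shortest alternating walk $x=y_0,\dots,y_m$ that ends outside $S$, and let $t$ be its level. Its points are distinct, and only $y_m$ lies outside $S$. Put $Y=\{y_0,\dots,y_m\}$ and $Y'=Y\setminus\{y_m\}$. We first find weights on $Y$ for which $g_Y^*(x)\ne g^*_{Y'}(x)$.

If $m=1$, put $w(y_i)=|g(y_i)-t|^{-q}$. By Lemma 1, $g^*_Y$ is the constant $t$, whereas $g^*_{Y'}(x)=g(x)\ne t$.

If $m\ge2$, put $w(y_i)=k_i|g(y_i)-t|^{-q}$ for $i<m$, where $k_i\in\{1,2\}$ is the degree of $y_i$ in the path $y_0,\dots,y_{m-1}$. Lemma 1, with multiplier 1 on each edge of this path, shows that $g^*_{Y'}$ is the constant $t$.

For $\tau$ near $t$ the walk also alternates about $\tau$. Define
$$\lambda_0=0,\qquad\lambda_{i+1}=w(y_i)|g(y_i)-\tau|^q-\lambda_i\quad(0\le i<m).$$
At $\tau=t$ we have $\lambda_1=\dots=\lambda_{m-1}=1$ and $\lambda_m=0$. Up to a fixed sign, $\lambda_m$ equals $\sum_{i<m}w(y_i)\psi(g(y_i)-\tau)$, which is strictly monotone in $\tau$. Hence some $\tau\ne t$ close to $t$ makes $\lambda_1,\dots,\lambda_m$ all positive. Put $w(y_m)=\lambda_m|g(y_m)-\tau|^{-q}$. Lemma 1, with multiplier $\lambda_i$ on the edge $y_{i-1}y_i$, shows that $g_Y^*$ is the constant $\tau$.

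Finally, give all points outside $Y$ the weight $\eta$, and let $\eta\to0$. The fits stay bounded by (2). Every isotonic function on $Y$ extends to $X$: at each point take its largest value on the points of $Y$ at or below that point, or its minimum over $Y$ if there are none. Comparing $g^*$ with an extension of $g_Y^*$ shows that every limit point of $g^*|_Y$ is optimal on $Y$. By uniqueness, $g^*(x)\to g_Y^*(x)$. In the same way $g_S^*(x)\to g_{Y'}^*(x)$, since $Y\cap S=Y'$. So the two fits differ at $x$ for small $\eta$. □

The set $I(x)$ contains all neighbours of $x$ in VG. The components are therefore the finest *disjoint* decomposition that is exact for all weights, and subproblems within a component have to overlap.

The overlap needed for exactness can be read off from the order. A *zigzag of length $m$* is a sequence of distinct points $y_0,\dots,y_m$, labelled alternately *bottom* and *top*, starting with either label. We require that a bottom point $y_i$ and a top point $y_j$ satisfy $y_i\prec y_j$ exactly when $|i-j|=1$. Other comparabilities are not restricted. Let $\zeta(X)$ be the greatest length of a zigzag.

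**Theorem 3.** *Fix the order, an exponent $1<p<\infty$, and an integer $r\ge0$. If $r\ge\zeta(X)$, then $g_S^*(x)=g^*(x)$ for all $x$, $g$, $w$ and all $S\supseteq B_r(x)$. If $r<\zeta(X)$, this fails for some $x$, $g$, $w$ with $S=B_r(x)$.*

*Proof.* Let $y\in I(x)$, and take a shortest alternating walk from $x$ to $y$, with level $t$. Label its points bottom if $g>t$, and top if $g<t$. A bottom point and a top point are adjacent in VG exactly when the former precedes the latter. An adjacency between nonconsecutive points of opposite labels would give a shorter walk alternating about $t$. So the walk is a zigzag. Hence $I(x)\subseteq B_{\zeta(X)}(x)$, and Theorem 2 gives the first claim.

Now take a zigzag $y_0,\dots,y_m$ with $m>r$. Put $g(u)=1$ if $u$ is not a top point and $u\succeq\pi(u)$ for some bottom point $\pi(u)$. For bottom points choose $\pi(u)=u$. Put $g=0$ elsewhere, and let $\pi$ fix the top points.

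If $(u,v)$ is violating, then $\pi(u)\prec v$ and $g(v)=0$. So $v$ is a top point, and it is next to $\pi(u)$ in the zigzag. Thus $\pi$ maps every edge of VG to a consecutive pair of the zigzag, and $y_m$ is at distance at least $m$ from $y_0$. The zigzag itself alternates about $1/2$. Therefore $y_m\in I(y_0)\setminus B_r(y_0)$, and Theorem 2 supplies the weights. □

**Corollary 2.** *We have $\zeta(X)\le3$ for interval orders, including chains; $\zeta(X)\le4$ for series-parallel orders, including rooted forests; and $\zeta(X)\le2\omega+1$ if no antichain has more than $\omega$ points.*

*Proof.* In an interval order, $u\prec v$ and $u'\prec v'$ imply $u\prec v'$ or $u'\prec v$. The pairs $y_0,y_1$ and $y_3,y_4$ of a zigzag would contradict this.

In any zigzag, the bottom points among $y_1,\dots,y_{m-1}$ form an antichain. Indeed, $y_i\prec y_j$ would put $y_i$ below both $y_{j-1}$ and $y_{j+1}$, forcing $i=j$. The same holds for the top points, so $m-1\le2\omega$.

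Suppose that $m\ge5$. Of $y_1$ and $y_4$, the bottom point does not precede the top point, by definition. The reverse relation would make $y_1,y_3$ or $y_2,y_4$ comparable. So $y_1,\dots,y_4$ induce the four-point order N, which series-parallel orders do not contain. □

### 3.3 Divide and conquer

Fix an even $r\ge2$, and treat each component of VG as follows.

**Algorithm 1** OverlappingBands

1. Choose a root and compute the depth of every point by breadth-first search.
2. For $j\ge0$, let $C_j$ hold the points with depth in $[2jr,(2j+2)r)$, and let $S_j$ hold those with depth in $[(2j-1)r,(2j+3)r)$.
3. For each nonempty $C_j$, compute $g^*_{S_j}$ and put $\hat g=g^*_{S_j}$ on $C_j$.

Forming the subproblems takes time linear in the size of VG, as does finding the components. They can be solved independently, and each point belongs to at most two of them.

**Corollary 3.** *For $p=2$ and every $\varepsilon>0$, Algorithm 1 satisfies*
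$$\frac{w(\{x:|\hat g(x)-g^*(x)|\ge\varepsilon\})}{w(X)}\le2e^{-2r\varepsilon/\delta},\qquad \frac1{w(X)}\sum_xw(x)(\hat g(x)-g^*(x))^2\le\frac{\delta^2}{r^2}.$$
*If $r\ge\zeta(X)$, then $\hat g=g^*$.*

*Proof.* The depths of adjacent points differ by at most one, so $B_r(C_j)\subseteq S_j$. All errors are below $\delta$ by Corollary 1. For $\varepsilon<\delta$, sum (5) over all subproblems and use $\ln\rho\ge2\varepsilon/\delta$. This proves the first inequality. Integrating it against $2\varepsilon\,d\varepsilon$ gives the second. The last claim follows from Theorem 3. □

Neither bound depends on the number of points, the degrees or the weights. The subproblems are smaller than the component only if it has sufficiently many layers. When $r<\zeta(X)$, the function $\hat g$ need not be isotonic.

### 3.4 Difference constraints

Let $c:X\times X\to\mathbb R\cup\{\infty\}$ satisfy $c(u,u)=0$ and the triangle inequality. Define $g_S^*$ using the constraints $f(u)-f(v)\le c(u,v)$ for $u,v\in S$. They are feasible because $c$ has no negative cycle. Isotonic regression has $c(u,v)=0$ for $u\preceq v$ and $c(u,v)=\infty$ otherwise. Lipschitz regression takes for $c$ a multiple of a metric.

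Call $(u,v)$ violating if its *excess* $g(u)-g(v)-c(u,v)$ is positive, define VG accordingly, and let $\delta>0$ bound all excesses.

**Theorem 4.** *Theorem 1 holds for these constraints, with $B_r(C)$ in place of $I_r(C)$.*

*Proof.* In Lemma 1, replace $f(u)=f(v)$ by tightness, $f(u)-f(v)=c(u,v)$, and discard any cycles in the flow decomposition. By the triangle inequality and feasibility, the ends $u,v$ of a path of tight pairs form a tight pair. Its excess is $(g(u)-f(u))+(f(v)-g(v))$, a sum of two positive terms. This proves the lemma, and also $|g_S^*-g|\le\delta$.

In Lemma 2, let $y\to z$ with $z\in S$. For type 1 we have $f(z)-f(y)=c(z,y)\ge h(z)-h(y)$ and $g(z)>f(z)$. For type 2 we have $h(y)-h(z)=c(y,z)\ge f(y)-f(z)$ and $g(z)<h(z)$. This gives (a). The sum in (b) equals the excess of the corresponding pair, and (d) is unchanged. In place of (c) we use only that arcs are edges of VG.

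The proofs of Lemma 3 and Theorem 1 now apply with $B_r$ for $I_r$. Duality consists of negating $g$ and transposing $c$. □

## 4 Examples

**The bound is attained.** Let $r\ge2$ be even and $0<\varepsilon<\delta$. Put $s=(\delta-\varepsilon)/2$, so that $\rho=(s+\varepsilon)/s$. Take points $y_0,\dots,y_{r+1}$ whose only strict relations are
$$y_0\succ y_1\prec y_2\succ\dots\prec y_r\succ y_{r+1},$$
with the following data and weights.

| Point | $g$ | $w$ |
|---|---|---|
| $y_0$ | $0$ | $1$ |
| $y_i$, $i$ odd | $s+\varepsilon$ | $(\varepsilon/s)^q\rho^{q(i-1)}$ |
| $y_i$, $i\ge2$ even | $-s$ | $(\varepsilon/s)^q\rho^{q(i-1)}$ |

The largest violation is $\delta$. Let $S=\{y_0,\dots,y_r\}$, which equals both $I_r(y_0)$ and $B_r(y_0)$.

The quantity $w|g-\varepsilon|^q$ is the same at both ends of each pair $y_0y_1,\ y_2y_3,\dots,y_ry_{r+1}$. Using it as the multiplier in Lemma 1 shows that $g^*$ is the constant $\varepsilon$. Likewise, $w|g|^q$ vanishes at $y_0$ and is the same at both ends of each pair $y_1y_2,\dots,y_{r-1}y_r$. So $g^*_S$ is the constant $0$.

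For $p=2$ we have $\varepsilon/s=\rho-1$, and hence $w(S)=\rho^r$. Thus (5) with $C=\{y_0\}$ and the first bound of Corollary 1 both hold with equality. For other $p$ we have $w(S)=O(\rho^{qr})$ as $r\to\infty$, so the rate $\rho^{-q}$ cannot be improved.

A rule that sees only the instance on $S$ cannot tell whether the whole instance is $S$ or $X$. Any such rule errs by at least $\varepsilon/2$ at $y_0$ on one of the two.

**Equal weights.** For $p=2$, replace each $y_i$ by an antichain of $n_i$ points of weight one, and write $N_i=n_0+\dots+n_i$. Choose $n_0=1$, $s_0=0$ and
$$n_i=\lceil\varepsilon N_{i-1}/s\rceil,\qquad s_i=\varepsilon N_{i-1}/n_i\le s\qquad(i\ge1).$$
Give layer $i$ the value $s_i+\varepsilon$ if $i$ is odd, and $-s_i$ if $i$ is even. No violation exceeds $\delta$.

We have $n_i(s_i+\varepsilon)=\varepsilon N_i=n_{i+1}s_{i+1}$. The same two pairings, with multipliers spread evenly between paired layers, therefore show that radius $r$ again gives error $\varepsilon$ at $y_0$. Since $N_i\le\rho N_{i-1}+1$, there are at most $\rho^{r+2}/(\rho-1)$ points, and isolated points can be added freely.

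On the other hand, by (5) every even $r>\log_\rho n$ gives error below $\varepsilon$ at all $n$ points. For fixed $\varepsilon/\delta$ and equal weights, the least even radius that guarantees this is thus $\log_\rho n+O(1)$.

**A connected violation graph.** On the chain $x_1\prec\dots\prec x_n$ with $n$ even, let $g(x_i)=i+2$ for odd $i$ and $g(x_i)=i-2$ for even $i$. The violation graph is the path $x_2,x_1,x_4,x_3,\dots,x_n,x_{n-1}$, so [3] gives no reduction. By Theorem 3 and Corollary 2, every fitted value is determined by at most seven points, whatever the weights. Algorithm 1 with root $x_2$ and $r=4$ is exact and uses subproblems of at most 16 points.

**Local density.** Let $G=(V,E)$ be a simple graph with $n$ vertices. Let each edge $e$ divide one unit of load between its ends, giving $\sigma(e,v)$ to $v$, and let $\ell(v)$ be the total load of $v$. The division is *fair* if $\sigma(e,v)>0$ implies $\ell(v)\le\ell(u)$ for the other end $u$. Fair divisions exist, and in each of them $\ell(v)$ equals the *local density* of $v$ [2, Theorem 9 and Corollary 11].

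Order $X=V\cup E$ by putting each edge below its ends. Let $g=1$ and $w=\kappa>0$ on $E$, let $g=0$ and $w=1$ on $V$, and take $p=2$. Define
$$f(v)=\frac{\kappa\ell(v)}{1+\kappa\ell(v)},\qquad f(e)=\min_{v\in e}f(v),\qquad\lambda(e,v)=\kappa\,\sigma(e,v)\,(1-f(v)).$$
These satisfy the conditions of Lemma 1, so $g^*=f$.

**Corollary 4.** *Let $v$ be a non-isolated vertex and $k\ge1$. The local density $\ell'(v)$ in the subgraph induced by the vertices within $k$ hops of $v$ is within a factor $n^{2/k}$ of $\ell(v)$.*

*Proof.* Both densities are at least $1/2$. Indeed, an edge at $v$ either gives $v$ at least $1/2$, or gives more than $1/2$ to a vertex whose load is at most that of $v$.

Suppose that the two densities have ratio $\tau^2>1$, and choose $\kappa=(\ell(v)\ell'(v))^{-1/2}\le2$. The vertices and edges of the subgraph form a set $S\supseteq B_{2k}(v)$. The two fits at $v$ are $\tau/(1+\tau)$ and $1/(1+\tau)$. They differ by $\varepsilon=(\tau-1)/(\tau+1)$, and with $\delta=1$ this gives $\rho=\tau$. Now (5) yields $\tau^{2k}\le w(X)\le n+2|E|\le n^2$. □

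For $0<\eta\le1$, every vertex therefore obtains its local density within a factor $1+\eta$ from its neighbourhood of radius $O(\eta^{-1}\log n)$, that is, in that many rounds of the LOCAL model. This improves Theorem 14 and Corollary 15 of [2] and answers the question posed there.

## 5 Conclusion

The decomposition over components is the limiting case of an inequality that holds for every set of points. For least squares and even overlap $r$, the weight of the points with error at least $\varepsilon$ is governed by the factor $\left(\frac{\delta-\varepsilon}{\delta+\varepsilon}\right)^r$, and this factor is best possible. A fitted value is exact for all weights precisely when the subproblem contains every point reachable from it by an alternating walk. The longest zigzag of the order gives the least radius that always achieves this.

## References

1. A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *Journal of the ACM*, 66(5), 2019.
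2. A.B. Christiansen, I. van der Hoog, and E. Rotenberg. Local density and its distributed approximation. arXiv:2411.12694, 2024.
3. A. Feelders. A decomposition of the isotonic regression. Technical Report UU-CS-2010-009, Utrecht University, 2010.
4. B. Hajek. Balanced loads in infinite networks. *Annals of Applied Probability*, 6(1):48–75, 1996.
5. D.S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16(2):192–207, 2003.
6. S.M. Kakade, M. Kearns, L.E. Ortiz, R. Pemantle, and S. Suri. Economic properties of social networks. In *Advances in Neural Information Processing Systems 17*, 2004.
7. R. Luss, S. Rosset, and M. Shahar. Decomposing isotonic regression for efficiently solving large problems. In *Advances in Neural Information Processing Systems 23*, pages 1513–1521, 2010.
8. P. Rebeschini and S. Tatikonda. Locality in network optimization. arXiv:1509.06246, 2015.
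9. T. Robertson, F. Wright, and R.L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
10. S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. arXiv:1907.03037, 2019.
11. S. Shin, M. Anitescu, and V.M. Zavala. Overlapping Schwarz decomposition for constrained quadratic programs. arXiv:2003.07502, 2020.
12. S. Shin, M. Anitescu, and V.M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. arXiv:2101.03067, 2021.
13. Q.F. Stout. Isotonic regression via partitioning. *Algorithmica*, 66:93–112, 2013.
14. Q.F. Stout. $L_p$ isotonic regression algorithms using an $L_0$ approach. arXiv:2107.00251, 2021.
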